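\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{mathptmx}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Ensemble block Kaczmarz-Motzkin methods multiply the greedy rate by the block size, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ensemble block Kaczmarz-Motzkin methods}
\institute{}
\maketitle

\begin{abstract}
Block sampling Kaczmarz-Motzkin methods are meant to combine the gain of greedy row selection with the gain of enforcing many equations at once. Their analyses do not show that the two gains multiply. We present two methods for which they do, up to logarithmic factors, on every consistent linear system with normalized rows. Both methods carry $\eta$ iterates, where $\eta$ is any number up to the rank. They choose a block from the space spanned by the residuals, project all the iterates onto it, and return an affine combination. The iterates start at random, with a spread set by an upper bound on the initial error. In exact arithmetic and with high probability, the first method converges at rate $\Omega(\eta\gamma/\log m)$ with blocks of at most $2\eta$ rows, where $m$ is the number of rows and $\gamma$ is the worst-case one-step rate of the Motzkin method. It also attains the spectral-tail rate of volume sampling up to a constant, without preprocessing and with the smallest singular value replaced by the $(\lfloor\eta/8\rfloor+1)$-th smallest. The second method has the same guarantees up to further logarithmic factors. An iteration of it costs, in expectation, ten residual evaluations plus dense operations on the block. Examples show that broad classes of single-iterate block methods cannot attain these rates.
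\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{sys}
Ax=b
\end{equation}
be a consistent linear system, where $A\in R^{m\times n}$ has rank $r$, singular values $\sigma_1\geq\cdots\geq\sigma_r>0$, and $m\geq2$ rows of unit Euclidean norm. We say that a method has \emph{rate} $\alpha$ if its squared error is bounded by a multiple of $(1-\alpha)^k$ after $k$ iterations. The randomized Kaczmarz (RK) method \cite{SV} projects onto one random equation and has rate $\sigma_r^2/m$. The Motzkin method \cite{Agmon,Motzkin} projects onto the most violated equation. Its worst-case one-step rate is \cite{Nutini}
\begin{equation}\label{gamma}
\gamma=\min_{0\neq e\in{\rm R}(A^T)}\frac{\|Ae\|_\infty^2}{\|e\|_2^2},
\end{equation}
which lies between $\sigma_r^2/m$ and $\sigma_r^2$. The sampling Kaczmarz-Motzkin (SKM) method \cite{DHN,HM} interpolates between the two.

Block methods \cite{NT,NZ} enforce many equations per iteration. Zhang and Li \cite{ZL} combined blocks with the SKM selection in their BSKM1 and BSKM2 methods, and observed large savings in experiments. Their bounds contain the block size divided by the squared spectral norm of the selected block, and this quotient can equal one. This leaves the question behind such methods: can a block of about $\eta$ rows, chosen from residuals, always do the work of $\eta$ Motzkin steps?

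Two lines of later work come closest. The first concerns blocks chosen without looking at residuals. Volume sampling of $\eta$ rows has a rate of order $\eta\sigma_r^2/\sum_{j>s}\sigma_j^2$ for $s\leq\eta/2$ \cite{RK,DY}. Uniform blocks nearly match this after a randomized Hadamard transform, and momentum improves them further \cite{DY,DNRY}. These bounds are immune to a few large singular values. However, they do not contain the greedy gain, which can be of order $m/r$, and they deteriorate polynomially as $\sigma_r\to0$. The method of \cite{KL} treats small singular values, but takes an approximate kernel as input.

The second line is ball acceleration \cite{CJJS,ACJJS}. Applied to $\|Ax-b\|_\infty$, it halves the error with $\widetilde O(\gamma^{-1/3})$ residual evaluations and $\widetilde O(1/\gamma)$ operations on single rows, where $\widetilde O$ hides logarithmic factors. In this bound a residual evaluation replaces at most about $\gamma^{-2/3}$ Motzkin steps. For general convex constraints the corresponding exponent is optimal \cite{CJJS}.

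In this paper we show that linear equations have no such ceiling below the rank. Our ensemble block Kaczmarz-Motzkin (EBKM) methods carry $\eta$ iterates and select the block so as to shrink the \emph{volume} spanned by their errors. A symmetry of the random start turns small volume into an accurate affine combination. For every $\eta\leq r$, the first method has a rate of order at least
\begin{equation}\label{headline}
\eta\cdot\max\left\{\frac{\gamma}{\log m},\ \frac{\sigma_{r-s}^2}{\sum_{j>s}\sigma_j^2}\right\},\qquad s=\lfloor\eta/8\rfloor .
\end{equation}
The first term answers the question above. The second improves the volume sampling rate, since outlying singular values at neither end degrade it. The second method attains (\ref{headline}) up to logarithmic factors with $O(m)$ expected inner products per iteration outside the block. It therefore halves the error with $\widetilde O(1/(\eta\gamma))$ residual evaluations. This is polynomially fewer than for ball acceleration when $\eta$ is polynomially larger than $\gamma^{-2/3}$.

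The idea of using several vectors to remove small eigenvalues is familiar from the block conjugate gradient method \cite{OLeary}, and volumes are a standard tool for Lyapunov exponents \cite{BGGS}. Affine combinations of successive iterates of one Kaczmarz run are studied in \cite{Rieger}. Other borrowed ingredients are credited where they appear. Our results count iterations and residual evaluations in exact arithmetic. We do not claim a smaller total operation count than all other linear solvers.

Section \ref{sec2} collects the notation and the ensemble framework. The two methods are analyzed in Sections \ref{sec3} and \ref{sec4}. Section \ref{sec5} compares them with single-iterate methods on explicit systems.

\section{Notation and preliminaries}\label{sec2}
For a matrix $B$, we write $B_{(i)}$ for its $i$-th row, $B_{\cJ}$ for the rows indexed by $\cJ$, and ${\rm R}(B)$ for its column space. Singular values $\sigma_j(B)$ and eigenvalues $\lambda_j(B)$ are in nonincreasing order, and $\sigma_j(B)=0$ for $j>\rank B$. We put $a_i=A_{(i)}^T$ and $P_{\cJ}=A_{\cJ}^\dagger A_{\cJ}$, and denote by $P_{\cL}$ the orthogonal projector onto a subspace $\cL$. The all-ones vector is $\one$. The distance from $x$ to the solution set of (\ref{sys}) is $\dist(x)=\|A^\dagger(Ax-b)\|_2$.

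For a probability vector $p\in R^m$, let $\Sigma_p=A^T\diag(p)A$. For an integer $0\leq s<r$, define
\[
\mu_s=\max_p\lambda_{r-s}(\Sigma_p),\qquad
\rho_s=\min_{\dim\cL\leq s}\ \max_i\|(I-P_{\cL})a_i\|_2,\qquad
T_s=\sum_{j>s}\sigma_j^2 .
\]
Note that $0<\rho_s\leq\rho_0=1$ and $T_s=\min_{\dim\cL\leq s}\|A(I-P_{\cL})\|_F^2$. The number $\mu_0$ is the one-step rate of the RK method with the best sampling probabilities \cite{DSP}.

\begin{lemma}\label{weyl}(\cite{HJ})
If $\rank(B-C)\leq s$, then $\sigma_j(C)\geq\sigma_{j+s}(B)$ for all $j\geq1$.
\end{lemma}

The next lemma is an instance of the randomized rounding argument of Nemirovski, Roos and Terlaky \cite{NRT}.

\begin{lemma}\label{round}
We have $\mu_0\geq\gamma/(2+2\ln m)$.
\end{lemma}
\begin{proof}
Let $Y$ range over the positive semidefinite matrices of trace one with ${\rm R}(Y)\subset{\rm R}(A^T)$. By the minimax theorem,
\[
\mu_0=\max_p\min_Y\sum_ip_ia_i^TYa_i=\min_Y\max_ia_i^TYa_i .
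\]
Take a minimizing $Y$ and $g\sim N(0,Y)$. Each $a_i^Tg$ has variance at most $\mu_0$, so $\Pb(\|Ag\|_\infty^2>\mu_0u)\leq\min\{1,m\eu^{-u/2}\}$. Integrating over $u\geq0$ gives
\[
\gamma=\gamma\,\Ex\|g\|_2^2\leq\Ex\|Ag\|_\infty^2\leq(2+2\ln m)\mu_0,
\]
as claimed. \qed
\end{proof}

The following inequalities measure how much of a subspace a block captures.

\begin{lemma}\label{capture}
Let $U\in R^{n\times\eta}$ have orthonormal columns in ${\rm R}(A^T)$.

(a) If every row of $B$ is a multiple of a row of $A_{\cJ}$ and $\dim\cL\leq s$, then
\[
\|P_{\cJ}U\|_F\,\|B(I-P_{\cL})\|_F\geq\sum_{j>s}\sigma_j(BU).
\]

(b) Let $N\in R^{\eta\times\eta}$ be positive definite, and let $\Sigma$ be positive semidefinite with ${\rm R}(\Sigma)\subset{\rm R}(A^T)$. Then, for integers $0\leq s\leq q<\eta$,
\[
\lambda_{\eta-q}(N)\,\tr(N^{-1}U^T\Sigma U)\geq(q+1-s)\lambda_{r-s}(\Sigma).
\]
\end{lemma}
\begin{proof}
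(a) Let $\Pi$ be the orthogonal projector onto the orthogonal complement of ${\rm R}(BP_{\cL})$. Then $\Pi B=\Pi B(I-P_{\cL})$. Also $B=BP_{\cJ}$. The nuclear norm of a product is at most the product of the Frobenius norms, so
\[
\sum_j\sigma_j(\Pi BU)\leq\|\Pi B\|_F\|P_{\cJ}U\|_F\leq\|B(I-P_{\cL})\|_F\|P_{\cJ}U\|_F .
\]
Since $\rank(I-\Pi)\leq s$, Lemma \ref{weyl} gives $\sigma_j(\Pi BU)\geq\sigma_{j+s}(BU)$.

(b) Let $y_0,\ldots,y_q$ be orthonormal eigenvectors of $N$ for its $q+1$ smallest eigenvalues. The left-hand side is at least $\sum_l(Uy_l)^T\Sigma\,Uy_l$. On ${\rm R}(A^T)$ we have $\Sigma\succeq\lambda_{r-s}(\Sigma)(I-\Pi')$ for an orthogonal projector $\Pi'$ of rank $s$. The vectors $Uy_l$ are orthonormal, so $\sum_l\|\Pi'Uy_l\|_2^2\leq s$, and the claim follows. \qed
\end{proof}

Both of our methods are instances of Algorithm \ref{alg0}. All columns of $X_k$ share one pseudoinverse. When the block has at least $\eta$ rows, updating all of them has no higher order of cost than a dense factorization of the block.

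\begin{algorithm}
\caption{The ensemble framework}\label{alg0}
\begin{algorithmic}
\STATE{Input: $A$, $b$, ensemble size $1\leq\eta\leq r$, initial estimate $x_0$, and $\theta>0$ with $\theta\geq\sqrt{\eta}\,\dist(x_0)$.}
\STATE{1. Set $X_0=x_0\one^T+\theta G$, where $G\in R^{n\times\eta}$ has independent standard normal entries.}
\STATE{2. Choose an index set $\cJ_k\subset[m]$.}
\STATE{3. Update $X_{k+1}=X_k+A_{\cJ_k}^\dagger(b_{\cJ_k}\one^T-A_{\cJ_k}X_k)$.}
\STATE{4. Repeat from Step 2.}
\end{algorithmic}
\end{algorithm}

The residual matrix is $R_k=AX_k-b\one^T$ and the error matrix is $E_k=A^\dagger R_k$. Thus
\begin{equation}\label{err}
R_k=AE_k,\qquad E_{k+1}=(I-P_{\cJ_k})E_k .
\end{equation}
The smallest error of an affine combination of the iterates is
\[
d_k=\min_{\one^Tc=1}\dist(X_kc)=\min_{\one^Tc=1}\|E_kc\|_2 .
\]
We call the rule in Step 2 \emph{invariant} if the law of $\cJ_k$ given the past is a function of $R_k$ that does not change when $R_k$ is replaced by $R_kC$, for any invertible $C$.

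\begin{theorem}\label{thm0}
Let the rule in Algorithm \ref{alg0} be invariant. Suppose that, whenever $\rank E_k=\eta$,
\begin{equation}\label{hyp}
\Ex\left[\|P_{\cJ_k}U\|_F^2\mid E_k\right]\geq\alpha\eta,
\end{equation}
where the columns of $U$ are an orthonormal basis of ${\rm R}(E_k)$. Then, for each $k\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
d_k^2\leq216\,\delta^{-6}\,r\theta^2(1-\alpha)^k .
\]
\end{theorem}
\begin{proof}
By (\ref{err}), $(E_k)$ is a Markov chain. The columns of $E_0$ are independent Gaussian vectors in ${\rm R}(A^T)$, with covariance $\theta^2I$ on this space and a common mean of norm $\dist(x_0)$. We first study the same chain with the mean replaced by zero, and write $\Pb_0$ and $\Ex_0$ for its law and expectation.

\emph{Volume.} Let $\Phi_k=\det(E_k^TE_k)^{1/\eta}$. If $\rank E_k<\eta$, then $\Phi_k=\Phi_{k+1}=0$. Otherwise $E_k=UC$ with $C$ invertible, and the arithmetic-geometric mean inequality gives
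\[
\Phi_{k+1}=\Phi_k\det(I-U^TP_{\cJ_k}U)^{1/\eta}\leq\Phi_k\left(1-\|P_{\cJ_k}U\|_F^2/\eta\right).
\]
Similarly, $\Ex_0\Phi_0\leq\Ex_0\|E_0\|_F^2/\eta=r\theta^2$. Hence
\begin{equation}\label{vol}
\Ex_0\Phi_k\leq r\theta^2(1-\alpha)^k .
\end{equation}

\emph{Symmetry.} Under $\Pb_0$, the matrices $E_0$ and $E_0Q$ have the same law for every orthogonal $Q\in R^{\eta\times\eta}$. By invariance and (\ref{err}), the transitions of the chain commute with right multiplication by $Q$. Therefore $E_k$ has the same law as $E_kQ$, where $Q$ is now Haar distributed and independent of $E_k$.

Let $v$ be a unit right singular vector of $E_k$ for its smallest singular value, and put $c=Q^Tv$. Then $\|E_kQc\|_2^2\leq\Phi_k$, and $c$ is uniform on the unit sphere. For $u\in(0,1)$,
\[
\Pb(|\one^Tc|<u)=\Pb(|c_1|<u/\sqrt\eta)\leq u .
\]
Indeed, this probability is $0$ for $\eta=1$ and $(2/\pi)\arcsin(u/\sqrt2)$ for $\eta=2$, while for $\eta\geq3$ the density of $c_1$ is at most $\sqrt{\eta/(2\pi)}$. The entries of $c/(\one^Tc)$ sum to one, and $E_kQ$ has the same volume as $E_k$. So $\Pb_0(d_k^2>\Phi_k/u^2)\leq u$. Together with (\ref{vol}) and Markov's inequality, this shows that the event
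\[
\mathcal{B}=\{d_k^2>u^{-3}r\theta^2(1-\alpha)^k\}
\]
satisfies $\Pb_0(\mathcal{B})\leq2u$.

\emph{Change of measure.} The two chains have the same transitions. Thus the density of $\Pb$ with respect to $\Pb_0$ is the ratio of the two Gaussian densities of $E_0$. Its second moment under $\Pb_0$ is $\exp(\eta\dist(x_0)^2/\theta^2)\leq\eu$. The Cauchy-Schwarz inequality gives $\Pb(\mathcal{B})\leq\sqrt{2\eu u}$. Taking $u=\delta^2/6$ completes the proof. \qed
\end{proof}

\begin{remark}\label{maxvol}
The mechanism is clearest for an idealized rule. Choose $\cJ$ with $|\cJ|=\eta$ to maximize $|\det(R_k)_{\cJ}|$, breaking ties lexicographically. For $\eta=1$ this is the Motzkin rule. If $p$ attains $\mu_0$, the Cauchy-Binet formula gives
\[
\mu_0^\eta\leq\det(U^T\Sigma_pU)=\sum_{|S|=\eta}\det(A_SU)^2\prod_{i\in S}p_i\leq\det(A_{\cJ}U)^2/\eta! .
\]
By Hadamard's inequality, $\det(U^TP_{\cJ}U)=\det(A_{\cJ}U)^2/\det(A_{\cJ}A_{\cJ}^T)\geq\eta!\,\mu_0^\eta$. So (\ref{hyp}) holds with $\alpha=(\eta!)^{1/\eta}\mu_0\geq\eta\mu_0/\eu$. The methods below avoid this combinatorial search and also handle outlying singular values.
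\end{remark}

\section{The first ensemble block Kaczmarz-Motzkin method}\label{sec3}
Let $R\in R^{m\times\eta}$ have rank $\eta$, and let $w$ be a probability vector that is positive on the nonzero rows of $R$. Define
\[
\ell_i(w)=R_{(i)}\left(R^T\diag(w)R\right)^{-1}R_{(i)}^T,\qquad \pi(w)_i=w_i\ell_i(w)/\eta .
\]
Then $\pi(w)$ is again such a probability vector. The EBKM1 method, listed in Algorithm \ref{alg1}, samples half of its block from the leverage scores of the residual matrix and half from a greedier distribution.

\begin{algorithm}
\caption{The EBKM1 method}\label{alg1}
\begin{algorithmic}
\STATE{Input and initialization: as in Algorithm \ref{alg0}.}
\STATE{Output: Approximate solutions $\hat x_k$.}
\STATE{1. Compute $R=AX_k-b\one^T$. Set $\hat x_k=X_kc$, where $c$ minimizes $\|Rc\|_2$ subject to $\one^Tc=1$.}
\STATE{2. If $\rank R<\eta$, set $\cJ_k=\emptyset$ and $X_{k+1}=X_k$, and go to Step 6.}
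\STATE{3. Set $w^0=\one/m$, $w^{j+1}=\pi(w^j)$, and $\bar w=(w^0+\cdots+w^{J-1})/J$ with $J=\lceil\log_2m\rceil$.}
\STATE{4. Draw independently $\eta$ indices from $\pi(w^0)$ and $\eta$ indices from $\pi(\bar w)$. Let $\cJ_k$ be the set of all of them.}
\STATE{5. Update $X_{k+1}=X_k-A_{\cJ_k}^\dagger R_{\cJ_k}$.}
\STATE{6. Repeat.}
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $\eta=1$, the weight $w_i^j$ is proportional to the $2j$-th power of the $i$-th residual. This is the weighted rule of \cite{Stein}, which tends to the Motzkin rule as $j$ grows. For general $\eta$, Step 3 is the multiplicative algorithm for D-optimal design. The averaging and the proof of (\ref{john}) below follow Cohen, Cousins, Lee and Yang \cite{CCLY}.
\end{remark}

We can now bound the rate of Algorithm \ref{alg1}.

\begin{theorem}\label{thm1}
Let $1\leq\eta\leq r$ and $\theta\geq\sqrt\eta\,\dist(x_0)$ with $\theta>0$. For any integer $0\leq s<\eta/4$, put
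\[
\alpha_1=\max\left\{\frac{\eta}{108}\Big(1-\frac{4s}{\eta}\Big)^3\frac{\mu_s}{\rho_s^2},\ \
\frac{\eta}{4}\Big(1-\frac{4s}{\eta}\Big)^2\frac{\sigma_{r-s}^2}{T_s}\right\}.
\]
Then, for each $k\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the EBKM1 method satisfies
\[
\|A\hat x_k-b\|_2^2\leq216\,\delta^{-6}\sigma_1^2\,r\theta^2(1-\alpha_1)^k .
\]
\end{theorem}
\begin{proof}
The numbers $\ell_i(w)$ do not change when $R$ is replaced by $RC$, so the rule is invariant. Step 1 gives $\|A\hat x_k-b\|_2\leq\sigma_1d_k$. By Theorem \ref{thm0}, it remains to verify (\ref{hyp}) with $\alpha=\alpha_1$. Fix $E_k$ of rank $\eta$ and an orthonormal basis $U$ of its range. All expectations below are conditional on $E_k$.

Let $w$ be either $w^0$ or $\bar w$, and put $N=U^T\Sigma_wU$. Then $\ell_i(w)=\|N^{-1/2}U^Ta_i\|_2^2$. Form $B\in R^{\eta\times n}$ from the rows $A_{(i)}/\sqrt{\ell_i(w)}$ for the $\eta$ indices drawn from $\pi(w)$. For every fixed subspace $\cL$,
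\begin{equation}\label{tailw}
\Ex\|B(I-P_{\cL})\|_F^2\leq\sum_iw_i\|(I-P_{\cL})a_i\|_2^2 .
\end{equation}
The rows of $Z=BUN^{-1/2}$ are independent unit vectors with second moment matrix $I/\eta$. Hence
\[
\sum_j\sigma_j(Z)^2=\eta,\qquad
\Ex\sum_j\sigma_j(Z)^4=\Ex\|ZZ^T\|_F^2=\eta+\frac{\eta(\eta-1)}{\eta}<2\eta .
\]
Since $\min\{y,1\}\geq y^2-y^4/4$ for $y\geq0$, we get
\begin{equation}\label{half}
\Ex\sum_j\min\{\sigma_j(Z),1\}\geq\eta/2 .
\end{equation}

Let $q\geq0$ be an integer with $s+q\leq\eta/2$, and let $\Pi$ project onto the leading $\eta-q$ eigenvectors of $N$. Then $N\succeq\lambda_{\eta-q}(N)\Pi$. By Lemma \ref{weyl},
\[
\sigma_j(BU)=\sigma_j(ZN^{1/2})\geq\lambda_{\eta-q}(N)^{1/2}\sigma_j(Z\Pi)\geq\lambda_{\eta-q}(N)^{1/2}\sigma_{j+q}(Z).
\]
Lemma \ref{capture}(a) now yields
\[
\|P_{\cJ_k}U\|_F\|B(I-P_{\cL})\|_F\geq\lambda_{\eta-q}(N)^{1/2}\Big(\sum_j\min\{\sigma_j(Z),1\}-s-q\Big)
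\]
whenever $\dim\cL\leq s$. We take expectations and use the Cauchy-Schwarz inequality, (\ref{tailw}) and (\ref{half}) to obtain
\begin{equation}\label{master}
\Ex\|P_{\cJ_k}U\|_F^2\cdot\sum_iw_i\|(I-P_{\cL})a_i\|_2^2\geq\lambda_{\eta-q}(N)\Big(\frac\eta2-s-q\Big)^2 .
\end{equation}

First take $w=w^0$, $q=s$, and $\cL$ attaining $T_s$. The matrix $A-AUU^T$ has rank $r-\eta$, so Lemma \ref{weyl} gives $\lambda_{\eta-s}(N)=\sigma_{\eta-s}(AU)^2/m\geq\sigma_{r-s}^2/m$. The sum in (\ref{master}) equals $T_s/m$. Hence
\[
\Ex\|P_{\cJ_k}U\|_F^2\geq(\eta/2-2s)^2\sigma_{r-s}^2/T_s,
\]
which is $\eta$ times the second term of $\alpha_1$.

Next take $w=\bar w$. For a nonzero row of $R$, the function
\[
1/\ell_i(w)=\min\{c^TR^T\diag(w)Rc:\ R_{(i)}c=1\}
\]
is concave in $w$. Therefore
\[
\frac{\eta}{\ell_i(\bar w)}\geq\frac1J\sum_{j<J}\frac{\eta}{\ell_i(w^j)}\geq\Big(\prod_{j<J}\frac{w_i^j}{w_i^{j+1}}\Big)^{1/J}\geq m^{-1/J}\geq\frac12 .
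\]
Zero rows have $\ell_i(\bar w)=0$. So, for $p$ attaining $\mu_s$,
\begin{equation}\label{john}
\tr(N^{-1}U^T\Sigma_pU)=\sum_ip_i\ell_i(\bar w)\leq2\eta .
\end{equation}
Put $h=\eta/2-2s>0$ and $q=s+\lfloor h/3\rfloor$. Lemma \ref{capture}(b) and (\ref{john}) give $\lambda_{\eta-q}(N)\geq h\mu_s/(6\eta)$. Also $\eta/2-s-q\geq2h/3$. With $\cL$ attaining $\rho_s$, inequality (\ref{master}) gives
\[
\Ex\|P_{\cJ_k}U\|_F^2\geq\frac{2h^3\mu_s}{27\eta\rho_s^2},
\]
which is $\eta$ times the first term of $\alpha_1$. \qed
\end{proof}

\begin{remark}\label{count}
The method does not need to know $s$. Taking $s=0$ with Lemma \ref{round}, and then $s=\lfloor\eta/8\rfloor$, gives the rates
\[
\frac{\eta\gamma}{216(1+\ln m)}\qquad\text{and}\qquad\frac{\eta\,\sigma_{r-s}^2}{16\,T_s},
\]
which prove (\ref{headline}). Let $D>0$ bound $\dist(x_0)$, take $\theta=\sqrt\eta D$, and let $\varepsilon\in(0,1)$. We have $\sigma_1^2\leq m$ and $\dist(x)^2\leq\|Ax-b\|_2^2/\gamma$. Thus $\dist(\hat x_k)\leq\varepsilon D$ with probability at least $1-\delta$ after
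\[
O\Big(\frac{\log m}{\eta\gamma}\log\frac{m}{\gamma\delta\varepsilon}\Big)
\]
iterations. An overestimate of the initial error enters only through the last logarithm. If $r<n$, the output approaches the solution set, but not necessarily $A^\dagger b$.
\end{remark}

\begin{remark}
The factor $\eta$ cannot be improved in (\ref{hyp}) in general. For $A=I$ we have $\mu_0=\gamma=1/n$, and a matrix $U$ with equal row norms has $\|P_{\cJ}U\|_F^2/\eta=|\cJ|/n$. Nor can the factor $\log m$ be dropped for all $\eta$. If the rows form a $1/2$-net of the unit sphere with $m\leq5^n$, then $\gamma\geq(7/8)^2$, while $\alpha\leq1$ even for $\eta=n$.
\end{remark}

\section{The second ensemble block Kaczmarz-Motzkin method}\label{sec4}
An EBKM1 iteration evaluates $\eta$ residual vectors. The EBKM2 method, listed in Algorithm \ref{alg2}, removes this expense by never forming all of $R=AX_k-b\one^T$. It uses the identity
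\[
R_{(i)}c=A_{(i)}(X_kc)-b_{(i)}\one^Tc,
\]
which costs one inner product per row once $X_kc$ is known. As in the BSKM1 method \cite{ZL}, a uniform sample sets a threshold, and the rows whose residuals exceed it are retained. Here the retained rows are sampled and tested again until none is left, and only the samples enter the block.

\begin{algorithm}
\caption{The EBKM2 method}\label{alg2}
\begin{algorithmic}
\STATE{Input and initialization: as in Algorithm \ref{alg0}.}
\STATE{Output: Approximate solutions $\hat x_k$.}
\STATE{1. Let $R$ stand for $AX_k-b\one^T$. Set $H_1=[m]$ and $S_0=\emptyset$.}
\STATE{2. For $j=1,2,\ldots$, while $H_j\neq\emptyset$:}
\STATE{\quad a. Choose a uniformly random subset $\tau_j\subset H_j$ of size $\min\{4\eta,|H_j|\}$. Compute $R_{\tau_j}$ and set $S_j=S_{j-1}\cup\tau_j$.}
\STATE{\quad b. Draw a standard normal vector $c_0$ in the null space of $R_{S_j}$. Set $c_l=R_{S_j}^\dagger g_l$ for $l=1,\ldots,2j$, with independent standard normal vectors $g_l$.}
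\STATE{\quad c. Set $H_{j+1}=\{i\in H_j\setminus\tau_j:\ R_{(i)}c_0\neq0\ \text{ or }\ \sum_{l=1}^{2j}(R_{(i)}c_l)^2>2j\}$.}
\STATE{3. Let $\cJ_k$ be the last set $S_j$. Set $\hat x_k=X_kc$, where $c$ minimizes $\|R_{\cJ_k}c\|_2$ subject to $\one^Tc=1$.}
\STATE{4. Update $X_{k+1}=X_k-A_{\cJ_k}^\dagger R_{\cJ_k}$.}
\STATE{5. Repeat.}
\end{algorithmic}
\end{algorithm}

\begin{remark}
Alternating between sampling and collecting violators goes back to Clarkson \cite{Clarkson}. The leave-one-out argument below is that of Cohen et al.\ \cite{CLMMPS}. Subsets relative to which every row has bounded leverage are used for $\ell_\infty$ embeddings by Woodruff and Yasuda \cite{WY}.
\end{remark}

\begin{theorem}\label{thm2}
Let $1\leq\eta\leq r$ and $\theta\geq\sqrt\eta\,\dist(x_0)$ with $\theta>0$, and put $\Lambda=3+\log_2(m/\eta)$. In expectation, an EBKM2 iteration selects at most $4\eta\Lambda$ rows, computes at most $10m$ inner products with rows of $A$ in Step 2c, and performs $O(m+n\eta^2\Lambda^2)$ further operations. For any integer $0\leq s<\eta/2$, put
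\[
\alpha_2=\eta\Big(1-\frac{2s}{\eta}\Big)^3\max\left\{\frac{\mu_s}{98\Lambda\rho_s^2},\ \frac{\sigma_{r-s}^2}{25\Lambda^2T_s}\right\}.
\]
Then, for each $k\geq1$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,
\[
\|A\hat x_k-b\|_2^2\leq2400\,\delta^{-7}m\sigma_1^2\,r\theta^2(1-\alpha_2)^k .
\]
\end{theorem}
\begin{proof}
Until the last paragraph we fix an iteration and condition on $E_k$. For $S\subset[m]$, define
\[
\ell_i(S)=\sup\{(R_{(i)}c)^2:\ \|R_Sc\|_2\leq1\}\in[0,\infty].
\]
This quantity does not increase as $S$ grows, and it is at most $1$ for $i\in S$. It is finite exactly when $R_{(i)}$ lies in the row space of $R_S$. In that case it equals $\|y_i\|_2^2$, where $y_i=R_{(i)}R_S^\dagger$ is the least-norm solution of $yR_S=R_{(i)}$. Moreover,
\begin{equation}\label{lev}
\sum_{i\in S}\ell_i(S)=\rank R_S\leq\eta,\qquad
\ell_i(S\cup\{i\})=\frac{\ell_i(S)}{1+\ell_i(S)}\quad(i\notin S),
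\end{equation}
where the last quotient is $1$ if $\ell_i(S)=\infty$.

\emph{Invariance.} In round $j$, almost surely, $R_{(i)}c_0\neq0$ exactly when $\ell_i(S_j)=\infty$. For the other rows, $R_{(i)}c_l=y_ig_l$ for $l\geq1$. Neither $\ell_i(S_j)$ nor $y_i$ changes when $R$ is replaced by $RC$. So the rule is invariant. Also, given $S_j$, the sum in Step 2c is distributed as $\ell_i(S_j)\chi^2_{2j}$ when $\ell_i(S_j)$ is finite.

\emph{Cost.} By Markov's inequality and (\ref{lev}), a row $i\in H_j\setminus\tau_j$ is retained with conditional probability at most
\[
\min\{1,\ell_i(S_j)\}\leq\min\{1,\ell_i(\tau_j)\}\leq2\ell_i(\tau_j\cup\{i\}).
\]
Suppose $|H_j|>4\eta$ and choose $i$ uniformly in $H_j\setminus\tau_j$. Given the set $\tau_j\cup\{i\}$, the index $i$ is uniform in it. By (\ref{lev}), the right-hand side has mean at most $2\eta/(4\eta+1)<1/2$. If $|H_j|\leq4\eta$, then $H_{j+1}$ is empty. Thus $\Ex|H_j|\leq2^{1-j}m$, and the expected number of inner products in Step 2c is at most
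\[
\sum_{j\geq1}(2j+1)2^{1-j}m=10m .
\]
Let $K$ be the number of rounds. For $j\geq1$, the event $K>j$ requires $|H_j|>4\eta$. So $\Pb(K>j)\leq\min\{1,2^{-j}m/\eta\}$ for all $j\geq0$, which gives
\[
\Ex K\leq\Lambda,\qquad \Ex K^2=O(\Lambda^2).
\]
The block has at most $4\eta K$ rows. Forming and factoring the matrices $R_{S_j}$, forming the vectors $X_kc_l$, and Steps 3 and 4 take $O(n\eta^2K^2)$ operations. This proves the claims on cost.

\emph{Leverage at exit.} Each row $i$ leaves the sets $H_j$ in some round $j(i)$, by being sampled or discarded. Put $\xi_i=\ell_i(S_{j(i)})$, which is finite almost surely. Sampled rows have $\xi_i\leq1$. We have $\Pb(\chi^2_{2j}\leq2y)\leq y^j/j!$ and $j!\geq(j/\eu)^j$. So a tested row with $\ell_i(S_j)=\ell>0$ is discarded in round $j$ with conditional probability at most $\min\{1,(\eu/\ell)^j\}$. Let $\mathcal F_j$ denote the history before round $j$. For $i\in H_j$, it follows that
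\begin{equation}\label{exit}
\Ex[\xi_i1_{\{j(i)=j\}}\mid\mathcal F_j]\leq\eu,\qquad
\Ex[\xi_i1_{\{j(i)=j,\ \xi_i>2\eu\}}\mid\mathcal F_j]\leq2^{1-j}\eu .
\end{equation}
Summing the second inequality over $j$ gives
\begin{equation}\label{xi}
\Ex\,\ell_i(\cJ_k)\leq\Ex\,\xi_i\leq2\eu+2\eu=4\eu\qquad\text{for every }i .
\end{equation}

\emph{Progress.} Suppose $\rank E_k=\eta$, and let $U$ be an orthonormal basis of its range. Let $B$ be obtained from $A_{\cJ_k}$ by multiplying its rows by positive, possibly random, numbers. All $\ell_i(\cJ_k)$ are finite, so $R_{\cJ_k}$ has rank $\eta$ and $N=U^TB^TBU$ is positive definite. Fix $\Sigma$ as in Lemma \ref{capture}(b), and put $\Theta=\tr(N^{-1}U^T\Sigma U)$. Applying that lemma with $q=s,\ldots,\eta-s-1$ gives
\[
\Theta^{1/2}\sum_{j>s}\sigma_j(BU)\geq\lambda_{r-s}(\Sigma)^{1/2}\sum_{l=1}^{\eta-2s}\sqrt l\geq\frac23(\eta-2s)^{3/2}\lambda_{r-s}(\Sigma)^{1/2}.
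\]
By Lemma \ref{capture}(a), for $\dim\cL\leq s$,
\[
\|P_{\cJ_k}U\|_F^2\cdot\Theta\cdot\|B(I-P_{\cL})\|_F^2\geq\frac49(\eta-2s)^3\lambda_{r-s}(\Sigma).
\]
Taking cube roots and applying H\"older's inequality, we obtain
\begin{equation}\label{holder}
\Ex\|P_{\cJ_k}U\|_F^2\cdot\Ex\,\Theta\cdot\Ex\|B(I-P_{\cL})\|_F^2\geq\frac49(\eta-2s)^3\lambda_{r-s}(\Sigma).
\end{equation}

We use (\ref{holder}) twice. First let $B=A_{\cJ_k}$, let $\Sigma=\Sigma_p$ with $p$ attaining $\mu_s$, and let $\cL$ attain $\rho_s$. Then $\Theta=\sum_ip_i\ell_i(\cJ_k)$, so $\Ex\,\Theta\leq4\eu$ by (\ref{xi}). Also $\Ex\|B(I-P_{\cL})\|_F^2\leq4\eta\Lambda\rho_s^2$. Hence
\begin{equation}\label{r1}
\Ex\|P_{\cJ_k}U\|_F^2\geq\frac{(\eta-2s)^3\mu_s}{36\eu\,\eta\Lambda\rho_s^2}.
\end{equation}

Second, let $\Sigma=A^TA$ and let $\cL$ attain $T_s$. Form $B$ by multiplying the rows in $\tau_j$ by $\sqrt{\omega_j}$, where
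\[
\omega_j=|H_j|/|\tau_j|=\max\{1,|H_j|/(4\eta)\}.
\]
Since $\tau_j$ is uniform in $H_j$,
\[
\Ex\|B(I-P_{\cL})\|_F^2=\Ex\sum_{j\leq K}\sum_{i\in H_j}\|(I-P_{\cL})a_i\|_2^2\leq\Lambda T_s .
\]
The weights $\omega_j$ are nonincreasing, so $B^TB\succeq\omega_jA_{S_j}^TA_{S_j}$ for every $j\leq K$. Consequently $a_i^TUN^{-1}U^Ta_i\leq\xi_i/\omega_{j(i)}$. By the first inequality in (\ref{exit}),
\[
\Ex\,\Theta\leq\Ex\sum_i\frac{\xi_i}{\omega_{j(i)}}\leq\Ex\sum_{j\leq K}\frac{\eu|H_j|}{\omega_j}\leq4\eu\,\eta\Lambda .
\]
Hence
\begin{equation}\label{r2}
\Ex\|P_{\cJ_k}U\|_F^2\geq\frac{(\eta-2s)^3\sigma_{r-s}^2}{9\eu\,\eta\Lambda^2T_s}.
\end{equation}
As $36\eu<98$ and $9\eu<25$, inequalities (\ref{r1}) and (\ref{r2}) establish (\ref{hyp}) with $\alpha=\alpha_2$.

\emph{Output.} Whatever the rank of $R$, the vector $c$ in Step 3 satisfies $\|R_{\cJ_k}c\|_2\leq\sigma_1d_k$. Therefore
\[
\|A\hat x_k-b\|_2^2=\sum_i(R_{(i)}c)^2\leq\sigma_1^2d_k^2\sum_i\ell_i(\cJ_k).
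\]
By (\ref{xi}), the last sum is at most $4\eu m/\delta$ with probability at least $1-\delta$. Theorem \ref{thm0} and a union bound finish the proof, since $4\eu\cdot216<2400$. \qed
\end{proof}

\begin{remark}
With $s=0$, Lemma \ref{round} gives $\alpha_2=\Omega(\eta\gamma/\log^2m)$. So the iteration count in Remark \ref{count} grows by a factor $O(\Lambda)$. Each iteration needs the equivalent of ten residual evaluations on average, and the dense storage is of the order of the block. Like the BSKM1 method, and unlike the SKM method, it inspects every row in each iteration.
\end{remark}

\section{Comparison with single-iterate methods}\label{sec5}
We report no numerical experiments. Instead, we give explicit systems on which the rates above are out of reach for familiar classes of methods.

The first example concerns the greedy term of (\ref{headline}). Call a method a \emph{fixed-start projection method} if it begins at $x_0=0$ and proceeds as follows in iteration $k=1,2,\ldots$. It chooses at most $n$ row indices, using only its own randomness, the residual vectors of $x_0,\ldots,x_{k-1}$, and the equations chosen before. It then takes for $x_k$ an affine combination of earlier iterates and of their projections onto subsystems of the equations chosen so far. This class contains the SKM method, the BSKM2 method with at most $n$ samples, and their relaxed, pseudoinverse-free and heavy ball variants. We adapt the hidden chain construction of \cite{CJJS} to equations.

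\begin{proposition}\label{barrier}
Let $t\geq2$ be an integer and $n=t^3$. There is a consistent system with unit rows, rank $n$, $m\leq4n^{5/3}$, $\gamma\geq1/(3n)$ and solution $x_\star\neq0$ with the following property. If its equations are put in uniformly random order, then, for each $k\leq t/2$, every fixed-start projection method has $\|x_k-x_\star\|_2^2\geq\|x_\star\|_2^2/2$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Take the chain equations $x_{(1)}=1$ and $(x_{(j)}-x_{(j-1)})/\sqrt2=0$ for $2\leq j\leq t$, numbered $1,\ldots,t$. Add $4t^2$ copies of $x_{(j)}=0$ for each $t<j\leq n$. Then $3nt^2\leq m\leq4nt^2$, and $x_\star$ consists of $t$ ones followed by zeros. If $\|Ae\|_\infty\leq1$, then $|e_{(j)}|\leq\sqrt2\,j$ for $j\leq t$ and $|e_{(j)}|\leq1$ otherwise. Thus $\|e\|_2^2\leq3n$, and $\gamma\geq1/(3n)$.

Let $\mathcal{G}_k$ be the event that, for every $j\leq k$, iteration $j$ chooses no chain equation numbered above $j$. By induction, on $\mathcal G_k$ the iterates $x_0,\ldots,x_k$ are supported on the first $k$ coordinates. So on $\mathcal G_{k-1}$, the residuals available in iteration $k$ vanish outside the chain equations $1,\ldots,k$.

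Condition on the method's randomness, on the positions of these $k$ equations, and on the contents of the positions chosen before. On $\mathcal G_{k-1}$ this determines the next choice. The remaining equations are uniformly arranged over at least $m-t-nt\geq nt^2$ positions. Hence $\Pb(\mathcal G_{k-1}\setminus\mathcal G_k)\leq n\cdot t/(nt^2)=1/t$. For $k\leq t/2$ we conclude that $\Pb(\mathcal G_k)\geq1/2$. On this event, $\|x_k-x_\star\|_2^2\geq t-k\geq t/2$. \qed
\end{proof}

On this system, fixed-start projection methods need of the order of $n^{1/3}$ iterations or more, even with blocks of $n$ rows. By Remark \ref{count} with $D=\|x_\star\|_2$, the EBKM1 method halves the error with probability $0.9$ in $O((n/\eta)\log^2n)$ iterations. For $\eta=\lceil n^{0.9}\rceil$ this is $O(n^{0.1}\log^2n)$.

The second example concerns the spectral term of (\ref{headline}). It applies to any way of choosing the blocks, even one that knows the solution.

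\begin{proposition}\label{small}
Let $n\geq16$, $v=\one/\sqrt n$ and $\zeta\in(0,1)$. Let $A$ be the positive multiple of $I-(1-\zeta)vv^T$ that has unit rows. From the initial error $v$, every sequence of block projections of a single iterate, with at most $n/2$ rows per block, needs at least $1/(4\zeta^2)$ iterations to halve the error. For $8\leq\eta\leq n/4$, Theorem \ref{thm1} holds with $\alpha_1\geq\eta/(16n)$ for every $\zeta$.
\end{proposition}
\begin{proof}
For $|\cJ|\leq n/2$, a direct calculation gives
\[
\|P_{\cJ}v\|_2^2=\frac{\zeta^2|\cJ|/n}{1-(1-\zeta^2)|\cJ|/n}\leq\zeta^2 .
\]
Let $e_0=v$ and $e_{j+1}=(I-P_{\cJ_j})e_j$. The Pythagorean theorem gives $\sum_j\|P_{\cJ_j}e_j\|_2^2\leq1$. Therefore
\[
1-v^Te_k=\sum_{j<k}(P_{\cJ_j}v)^TP_{\cJ_j}e_j\leq\zeta\sqrt k ,
\]
and $\|e_k\|_2\leq1/2$ forces $k\geq1/(4\zeta^2)$. The singular values of $A$ are proportional to $1,\ldots,1,\zeta$. So $\sigma_{n-1}^2/T_1\geq1/n$, and the last claim follows by taking $s=1$. \qed
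\end{proof}

The spectral gain does not require an isolated outlier. Take the chain equations alone, with $t=n$. Comparison with the path Laplacian gives
\[
\sigma_{n-s}^2\geq2\sin^2\frac{\pi s}{2n}\geq\frac{2s^2}{n^2}.
\]
Gershgorin's theorem gives $\sigma_1^2\leq2$, and the test vector $(1,2,\ldots,n)^T$ gives $\sigma_n^2\leq3/n^2$. For $8\leq\eta\leq n/4$, the volume sampling bound quoted in the introduction is therefore $O(\eta/n^3)$. Theorem \ref{thm1} gives the rate $\Omega(\eta^3/n^3)$, which grows with the cube of the block size.

\end{document}
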